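# Asymptotic Normality of Fréchet Bound Estimators via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Maia Polo, Maity, Yurochkin, Banerjee and Sun evaluate weakly supervised classifiers by estimating smoothed Fréchet bounds. Their main theorem states that these estimators are asymptotically normal. We give a short proof that never examines the empirical optimizer. We translate the population softmax weights so that their sample means equal the fitted label model, and Jensen's inequality then determines the estimator up to a quadratic error. The only probabilistic tools are Chebyshev's inequality, the classical central limit theorem and Slutsky's lemma. The proof also shows that one of the three original assumptions can be deleted.

## 1 Introduction

In programmatic weak supervision [1], one observes features $X$ and inexpensive weak labels $Z$, while the true label $Y$ stays hidden. A label model supplies an estimate of $P_{Y\mid Z}$. Even exact knowledge of $P_{X,Z}$ and $P_{Y,Z}$ need not determine the accuracy of a classifier, so Maia Polo et al. [2] estimate the range of values that these two laws allow.

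**Fréchet bounds:** Let $\mathcal X\subset\mathbb R^d$, let $\mathcal Y$ and $\mathcal Z$ be finite, and let $g:\mathcal X\times\mathcal Y\times\mathcal Z\to\mathbb R$ be bounded and measurable. Writing $\Pi$ for the joint laws with marginals $P_{X,Z}$ and $P_{Y,Z}$, set
$$
L\triangleq\inf_{\pi\in\Pi}\mathbb E_\pi[g(X,Y,Z)],\qquad U\triangleq\sup_{\pi\in\Pi}\mathbb E_\pi[g(X,Y,Z)].
$$
The estimators in [2] are the optimal values of smoothed empirical dual problems. The difficulty in proving their normality is to show that optimizing over the sample, instead of evaluating at the population optimizer, changes the value by only $o_P(n^{-1/2})$.

**Contributions:**

1. We settle this point with a deterministic inequality, obtained from Jensen's inequality and $\log w\le w-1$. This proves the main theorem of [2] in full, including uniqueness of the population optimizers (Theorem 2).
2. We remove the assumption that empirical optimizers exist and are bounded in probability, and we obtain an expansion with a second-order remainder.
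3. For completeness, we also prove the duality theorem of [2] and its corollary on precision, recall and $F_1$. These two arguments are standard, and the proof of Theorem 2 uses neither.

### 1.1 Related work

**The original proof:** The argument in [2, Appendix C] adds a penalty to the objective and proves that the penalized Hessian is positive definite. It then invokes Niemiro's theorem [3] for the $\sqrt n$-consistency of an auxiliary optimizer and makes a second-order Taylor expansion. Finally, it compares the auxiliary and actual problems using tightness of both optimizers. Our proof needs none of these steps.

**Stochastic programming:** Shapiro's theorem on optimal values [4] rests on a central limit theorem in a space of continuous functions and a functional delta method. For a smooth convex objective, a shorter standard route bounds the optimization gap by the empirical gradient times the error of the optimizer. That route still needs an empirical optimizer and a proof of its consistency, through uniqueness and locally uniform convergence as in Hjort and Pollard [5]. Our proof has no consistency argument and no uniform limit theorem.

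**Entropic optimal transport:** For each value of $Z$, the smoothed problem is an entropic transport problem. The closest earlier argument is that of Rigollet and Stromme [6, Proposition 12], who also bound the optimization gap by a squared gradient. They first bound the empirical potentials, then prove strong concavity on bounded sets, and then deduce a Polyak–Łojasiewicz inequality. González-Sanz and Hundrieser [7] prove a central limit theorem for bounded measurable costs by linearizing the empirical potentials. González-Sanz, Nutz and Stromme [8] treat general regularizers using the Efron–Stein inequality and consistency of the potentials. These works concern two independent samples, and all of them control the empirical potentials. We replace that control with one explicit coupling.

**Borrowed ideas:** Our two inequalities are classical: the Gibbs variational inequality, and the bound of relative entropy by the $\chi^2$ divergence. An additive rank-one repair of marginals appears in the rounding algorithm of Altschuler, Weed and Rigollet [9]. Eckstein and Nutz [10] compare regularized costs by transferring a coupling to perturbed marginals. It is also known that the optimization gap is a relative entropy; see, for example, [11, Section 4.2]. Our contribution is to combine these ideas into a direct proof of the limit theorem.

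### 1.2 Notation

We assume $\mathbb P(Z=z)>0$ for every $z$. This is implicit in [2], and null values of $Z$ can be discarded. Let $p_z\in\mathbb R^{\mathcal Y}$ be the probability vector of $P_{Y\mid Z=z}$, and let $g(x,z)$ be the vector $(g(x,y,z))_{y\in\mathcal Y}$. The columns of a matrix $a\in\mathbb R^{\mathcal Y\times\mathcal Z}$ are written $a_z$, and $\mathcal A$ is the space of matrices whose columns each sum to zero. The norm $\|\cdot\|$ is Euclidean, $\Rightarrow$ denotes convergence in law, and $N(0,0)$ is the point mass at zero.

## 2 Estimation of the Fréchet bounds

We recall the dual problems and the estimators of [2], and then state the limit theorem. Proofs are in the appendices.

### 2.1 The dual problems and their smoothing

For $b\in\mathbb R^{\mathcal Y}$, put
$$
\phi_0(b)\triangleq\max_y b_y,\qquad \phi_\varepsilon(b)\triangleq\varepsilon\log\Big[\frac1{|\mathcal Y|}\sum_y e^{b_y/\varepsilon}\Big]\quad(\varepsilon>0).
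$$
For $\varepsilon\ge0$, define
$$
\begin{aligned}
f_{u,\varepsilon}(x,z,a)&\triangleq\phi_\varepsilon\big(g(x,z)+a_z\big)-\langle p_z,a_z\rangle,\\
f_{l,\varepsilon}(x,z,a)&\triangleq-\phi_\varepsilon\big(-g(x,z)-a_z\big)-\langle p_z,a_z\rangle.
\end{aligned}\tag{1}
$$
Adding a constant to a column of $a$ changes neither function. Replacing $(g,a)$ by $(-g,-a)$ turns $f_{u,\varepsilon}$ into $-f_{l,\varepsilon}$. Hence it is enough to prove each theorem for the upper bound.

**Theorem 1** (duality, [2]). *We have*
$$
L=\max_{a\in\mathcal A}\mathbb E[f_{l,0}(X,Z,a)],\qquad U=\min_{a\in\mathcal A}\mathbb E[f_{u,0}(X,Z,a)],
$$
*and both extrema are attained.*

The proof is in Appendix B. From now on, fix $\varepsilon>0$. The smoothed bounds are
$$
L_\varepsilon\triangleq\sup_{a\in\mathcal A}\mathbb E[f_{l,\varepsilon}(X,Z,a)],\qquad U_\varepsilon\triangleq\inf_{a\in\mathcal A}\mathbb E[f_{u,\varepsilon}(X,Z,a)].\tag{2}
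$$
Since $0\le\phi_0-\phi_\varepsilon\le\varepsilon\log|\mathcal Y|$, they lie within $\varepsilon\log|\mathcal Y|$ of $L$ and $U$.

### 2.2 The estimators

Let $(X_i,Z_i)_{i=1}^n$ be i.i.d. with law $P_{X,Z}$. Let $\hat p_z=\hat p_z^{(m)}$ be random probability vectors estimating $p_z$, where $m$ indexes the precision of the label model. They may depend on the sample in any way. Define $\hat f_{l,\varepsilon}$ and $\hat f_{u,\varepsilon}$ by using $\hat p_z$ in place of $p_z$ in (1), and set
$$
\hat L_\varepsilon\triangleq\sup_{a\in\mathcal A}\frac1n\sum_{i=1}^n\hat f_{l,\varepsilon}(X_i,Z_i,a),\qquad
\hat U_\varepsilon\triangleq\inf_{a\in\mathcal A}\frac1n\sum_{i=1}^n\hat f_{u,\varepsilon}(X_i,Z_i,a).\tag{3}
$$
These are finite random variables whether or not the extrema are attained. Indeed, $\hat f_{u,\varepsilon}\ge-\|g\|_\infty-\varepsilon\log|\mathcal Y|$, and by continuity the infimum may be taken over a countable dense set.

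### 2.3 Asymptotic normality

**Assumption 1.** The extrema in (2) are attained.

**Assumption 2.** There is $\lambda>0$ such that $d_{\rm TV}(\hat p_z,p_z)=\mathcal O_P(m^{-\lambda})$ for every $z$.

**Theorem 2.** *Under Assumptions 1 and 2, the problems in (2) have unique optimizers $a^*_{l,\varepsilon},a^*_{u,\varepsilon}\in\mathcal A$. If $n=n(m)\to\infty$ and $n=o(m^{2\lambda})$ as $m\to\infty$, then*
$$
\sqrt n(\hat L_\varepsilon-L_\varepsilon)\Rightarrow N(0,\sigma^2_{l,\varepsilon}),\qquad
\sqrt n(\hat U_\varepsilon-U_\varepsilon)\Rightarrow N(0,\sigma^2_{u,\varepsilon}),
$$
*where $\sigma^2_{l,\varepsilon}\triangleq\operatorname{Var}f_{l,\varepsilon}(X,Z,a^*_{l,\varepsilon})$ and $\sigma^2_{u,\varepsilon}\triangleq\operatorname{Var}f_{u,\varepsilon}(X,Z,a^*_{u,\varepsilon})$.*

This is the theorem of [2, Section 2.3], without its additional hypothesis that the problems in (3) have optimizers of size $\mathcal O_P(1)$.

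The proof, in Appendix C, has one idea. At the population optimizer, the softmax weights have conditional mean $p_z$ given $Z=z$. A small translation therefore makes their mean over the sample points with $Z_i=z$ exactly $\hat p_z$. When Jensen's inequality is applied with the translated weights, the optimization variable cancels. What remains is a lower bound on the empirical objective that holds for every $a$.

## 3 Performance metrics in weak supervision

For the accuracy of a fixed classifier $h$, Theorem 2 applies with $g(x,y,z)=\mathbf 1[h(x)=y]$.

Now let $\mathcal Y=\{0,1\}$ and $g(x,y,z)=\mathbf 1[h(x)=y=1]$. Precision, recall and $F_1$ equal $\mathbb E[g]/D$, where $D$ is respectively $\mathbb P(h(X)=1)$, $\mathbb P(Y=1)$, or the average of the two. Given $m$ i.i.d. observations from $P_{X,Z}$, estimate these probabilities by $\frac1m\sum_{i=1}^m\mathbf 1[h(X_i)=1]$ and $\frac1m\sum_{i=1}^m\hat p_{Z_i}(1)$. Let $\hat D$ be the resulting estimate of $D$.

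**Corollary 3** ([2]). *Suppose that the conditions of Theorem 2 hold, that $D>0$, and that $n=o(m^{(2\lambda)\wedge1})$. Then*
$$
\sqrt n\Big(\frac{\hat U_\varepsilon}{\hat D}-\frac{U_\varepsilon}{D}\Big)\Rightarrow N\Big(0,\frac{\sigma^2_{u,\varepsilon}}{D^2}\Big),
$$
*and likewise for the lower bound.*

## 4 Discussion

### 4.1 Extensions

The condition $n=o(m^{2\lambda})$ enters only at the end of the proof. The expansion (10) holds whenever $n,m\to\infty$, so it also covers cases where the label model contributes to the limit. For example, suppose that $\hat p$ is independent of the sample, that $\sqrt m(\hat p-p)\Rightarrow G$, and that $n/m\to\rho<\infty$. Under Assumption 1, (10) with $\lambda=1/2$ gives
$$
\sqrt n(\hat U_\varepsilon-U_\varepsilon)\Rightarrow\sigma_{u,\varepsilon}W-\sqrt\rho\sum_z\mathbb P(Z=z)\big\langle G_z,(a^*_{u,\varepsilon})_z\big\rangle,
$$
where $W$ is standard normal and independent of $G$.

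### 4.2 Limitations

**Fixed smoothing:** As in [2], the theorem concerns a fixed $\varepsilon$. The constant $1/c$ in our remainder bound can be exponentially large in $1/\varepsilon$.

**Attainment:** Assumption 1 cannot also be deleted. Take $g=0$, a single value of $Z$, $p=(1,0)$ and $\hat p=(1-m^{-\lambda},m^{-\lambda})$. With $H$ denoting entropy, direct minimization gives
$$
\hat U_\varepsilon-U_\varepsilon=\varepsilon H(\hat p)\ge\varepsilon\lambda m^{-\lambda}\log m.
$$
For $n=\lceil m^{2\lambda}/\log m\rceil$, we then have $\sqrt n(\hat U_\varepsilon-U_\varepsilon)\to\infty$.

## Appendix A. The transport interpretation

This appendix is not used in the proofs. Fix $z$, and suppose that $n_z\ge1$ sample points have $Z_i=z$. With the vectors $t_i$ of Appendix C, the masses $t_{iy}/n_z$ couple the uniform law on those points with $\hat p_z$. The upper bound in (9) is weak duality for entropic transport, evaluated at these couplings. They need not be optimal, because their error is already of second order.

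## Appendix B. Proof of the duality theorem

This is the classical Lagrange multiplier argument. It uses one fact: a finite concave function on a convex subset of $\mathbb R^k$ has a supergradient at every relative interior point [12, Theorem 23.4].

*Proof of Theorem 1.* A law in $\Pi$ is specified by a measurable probability vector $t(x,z)$, the conditional law of $Y$, subject to $\mathbb E[t(X,Z)\mid Z=z]=p_z$. Both optimization problems separate over $z$. We therefore condition on $Z=z$ and drop $z$ from the notation.

For a probability vector $r$, let
$$
V(r)\triangleq\sup\big\{\mathbb E\langle t(X),g(X)\rangle:\ \mathbb E\,t(X)=r\big\}.
$$
This is finite because $t\equiv r$ is feasible and $g$ is bounded. It is concave because feasible choices of $t$ can be mixed. Taking expectations in $\langle t,g+a\rangle\le\phi_0(g+a)$ gives
$$
V(p)\le\mathbb E\,\phi_0(g(X)+a)-\langle p,a\rangle\qquad\text{for every }a.
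$$

To attain equality, let $S$ be the support of $p$. Then $p$ is a relative interior point of the simplex on $S$, so there are numbers $(a_y)_{y\in S}$ such that
$$
V(r)+\langle r,a\rangle\le V(p)+\langle p,a\rangle\qquad\text{for all }r\text{ supported on }S.
$$
For $y\notin S$, put $a_y=\min_{k\in S}a_k-2\|g\|_\infty-1$. Every maximal coordinate of $g(x)+a$ then lies in $S$. Let $t(x)$ be the indicator vector of the first maximal coordinate, and let $r=\mathbb E\,t(X)$. Then
$$
\mathbb E\,\phi_0(g(X)+a)=\mathbb E\langle t(X),g(X)\rangle+\langle r,a\rangle\le V(r)+\langle r,a\rangle\le V(p)+\langle p,a\rangle.
$$
Thus $a$ attains equality. Subtracting the mean of its coordinates makes them sum to zero without changing the objective. ∎

## Appendix C. Proofs of the limit theorems

*Proof of Theorem 2.* Write $f=f_{u,\varepsilon}$ and $\hat f=\hat f_{u,\varepsilon}$, and put
$$
F(a)\triangleq\mathbb E f(X,Z,a),\qquad \hat F(a)\triangleq\frac1n\sum_{i=1}^n\hat f(X_i,Z_i,a).
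$$
Let $a^*$ minimize $F$ on $\mathcal A$. Define the probability vector $s(x,z)$ by
$$
s_y(x,z)\triangleq\frac{e^{(g(x,y,z)+a^*_{yz})/\varepsilon}}{\sum_k e^{(g(x,k,z)+a^*_{kz})/\varepsilon}}.
$$
Its entries are at least $c\triangleq|\mathcal Y|^{-1}e^{-2(\|g\|_\infty+\|a^*\|_\infty)/\varepsilon}>0$. By (1), every $v\in\mathbb R^{\mathcal Y\times\mathcal Z}$ satisfies
$$
f(x,z,a^*+\varepsilon v)-f(x,z,a^*)=\varepsilon\Big[\log\sum_y s_y(x,z)e^{v_{yz}}-\langle p_z,v_z\rangle\Big].\tag{4}
$$
The same identity holds with $\hat f$ and $\hat p_z$ in place of $f$ and $p_z$.

**Step 1: the population problem.** By invariance under column shifts, $a^*$ minimizes $F$ over all matrices. The partial derivatives of (4) in $v$ are bounded, so we may differentiate its expectation at $v=0$. This gives
$$
\mathbb E[s(X,Z)\mid Z=z]=p_z\qquad\text{for every }z.\tag{5}
$$
Substituting (5) into the expectation of (4) yields
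$$
F(a^*+\varepsilon v)-F(a^*)=\varepsilon\,\mathbb E\Big[\log\sum_y s_y(X,Z)e^{v_{yZ}}-\sum_y s_y(X,Z)v_{yZ}\Big].
$$
By strict concavity of the logarithm, the right side is positive unless every column of $v$ is constant. For $v\in\mathcal A$, that means $v=0$. Hence $a^*$ is unique.

**Step 2: a deterministic bound.** Put $s_i\triangleq s(X_i,Z_i)$ and $n_z\triangleq\#\{i:Z_i=z\}$. Define
$$
\delta_z\triangleq\hat p_z-\frac1{n_z}\sum_{i:Z_i=z}s_i,\qquad \Delta\triangleq\max_z\|\delta_z\|,\qquad t_i\triangleq s_i+\delta_{Z_i},
$$
with $\delta_z=0$ if $n_z=0$. By construction,
$$
\sum_{i:Z_i=z}(t_i-\hat p_z)=0\qquad\text{for every }z.\tag{6}
$$

Suppose $\Delta<c$. The coordinates of each $\delta_z$ sum to zero, so each $t_i$ is a probability vector with positive entries. Jensen's inequality with weights $t_i$ gives, for every $v$,
$$
\log\sum_y s_{iy}e^{v_{yZ_i}}=\log\sum_y t_{iy}\,\frac{s_{iy}e^{v_{yZ_i}}}{t_{iy}}\ \ge\ \langle t_i,v_{Z_i}\rangle-\sum_y t_{iy}\log\frac{t_{iy}}{s_{iy}}.\tag{7}
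$$
Since $\log w\le w-1$ and $\sum_y(t_{iy}-s_{iy})=0$,
$$
\sum_y t_{iy}\log\frac{t_{iy}}{s_{iy}}\le\sum_y\frac{t_{iy}(t_{iy}-s_{iy})}{s_{iy}}=\sum_y\frac{(t_{iy}-s_{iy})^2}{s_{iy}}\le\frac{\Delta^2}{c}.\tag{8}
$$
Insert (7) and (8) into the identity (4) for $\hat f$, and average over $i$. The terms involving $v$ cancel by (6):
$$
\hat F(a^*+\varepsilon v)-\hat F(a^*)\ \ge\ \frac\varepsilon n\sum_{i=1}^n\langle t_i-\hat p_{Z_i},v_{Z_i}\rangle-\frac{\varepsilon\Delta^2}{c}=-\frac{\varepsilon\Delta^2}{c}.
$$
As $v$ is arbitrary and $a^*\in\mathcal A$, we conclude that
$$
0\le\hat F(a^*)-\hat U_\varepsilon\le\frac{\varepsilon\Delta^2}{c}\qquad\text{whenever }\Delta<c.\tag{9}
$$

**Step 3: the limit.** When $n_z\ge1$,
$$
\delta_z=(\hat p_z-p_z)-\frac1{n_z}\sum_{i=1}^n\mathbf 1[Z_i=z]\,(s_i-p_z).
$$
The summands are i.i.d. and bounded, and they have mean zero by (5). Chebyshev's inequality shows that their sum is $\mathcal O_P(\sqrt n)$, and also that $n_z/n\to\mathbb P(Z=z)>0$ in probability. With Assumption 2, this gives $\Delta=\mathcal O_P(n^{-1/2}+m^{-\lambda})$. In particular, $\mathbb P(\Delta<c)\to1$. Writing out $\hat F(a^*)$ in (9), we obtain
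$$
\hat U_\varepsilon=\frac1n\sum_{i=1}^n f(X_i,Z_i,a^*)-\sum_z\frac{n_z}{n}\langle\hat p_z-p_z,a^*_z\rangle+\mathcal O_P\big(n^{-1}+m^{-2\lambda}\big).\tag{10}
$$
The middle term is $\mathcal O_P(m^{-\lambda})$. Since $n=o(m^{2\lambda})$, the last two terms are $o_P(n^{-1/2})$. The first term is an average of bounded i.i.d. variables with mean $U_\varepsilon$ and variance $\sigma^2_{u,\varepsilon}$. The classical central limit theorem and Slutsky's lemma finish the proof for the upper bound. The lower bound follows on replacing $(g,a)$ by $(-g,-a)$. ∎

*Proof of Corollary 3.* Replacing $\hat p$ by $p$ changes $\hat D$ by $\mathcal O_P(m^{-\lambda})$ and leaves an average of $m$ bounded i.i.d. variables with mean $D$. Thus $\hat D-D=\mathcal O_P(m^{-\lambda}+m^{-1/2})=o_P(n^{-1/2})$. On the event $\hat D>0$, whose probability tends to one,
$$
\sqrt n\Big(\frac{\hat U_\varepsilon}{\hat D}-\frac{U_\varepsilon}{D}\Big)=\frac{\sqrt n(\hat U_\varepsilon-U_\varepsilon)}{\hat D}-\frac{U_\varepsilon\sqrt n(\hat D-D)}{D\hat D}.
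$$
Theorem 2 and Slutsky's lemma give the claim. The same computation applies to $\hat L_\varepsilon$. ∎
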